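# Ranking kernels in Fourier space, one item at a time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kondor and Barbosa showed that, given certain precomputed Fourier matrices, a right-invariant kernel between two partial rankings of $k$ out of $n$ items can be evaluated in $O((2k)^{2k+3})$ operations. We give a short proof of their theorem by an induction that removes one ranked item at a time. The proof starts from the same matrices, meets their exact operation count, and lowers the bound to $O(k^{k+1})$.

## 1 Introduction

A person who compares a few items from a long catalog tells us only that her total ranking lies in some set $R$ of permutations. The usual way to apply a kernel $K$ on permutations to such data is to average it:

$$K(R',R)=\frac{1}{|R'|\,|R|}\sum_{\sigma'\in R'}\sum_{\sigma\in R}K(\sigma',\sigma). \tag{1}$$

When $k$ out of $n$ items are ranked, this sum has at least $(n-k)!^2$ terms. The main theorem of (Kondor & Barbosa, 2010, Thm. 13) says that its cost need not depend on $n$. If $K$ is right-invariant and certain submatrices of a Fourier transform are given, then (1) can be evaluated in

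$$k(k-1)\sum_{\ell=0}^{k}\binom{2k}{\ell}^2\ell!\;+\;\sum_{\ell=0}^{k}\binom{k}{\ell}^2\ell!\;=\;O\big((2k)^{2k+3}\big) \tag{2}$$

operations. The first term pays for constructing the representation matrices that depend on the ranked items. The second pays for pairing them with the given matrices.

Other approaches to (1) exploit the form of a particular kernel, such as the Mallows kernel (Lebanon & Mao, 2008) or the Kendall kernel (Jiao & Vert, 2015), or estimate the average by sampling (Lomelí et al., 2019). For the general theorem we know only the original proof. It first transforms (1) using the convolution theorem, Plancherel's formula, bandlimitedness and adjoints. It then relabels the items so that only $2k$ positions move, sorts those positions inside a larger matrix block, and enumerates tableaux to find the sizes of both the small and the large blocks.

Here the Fourier formula and all the matrix sizes come from one observation, that averaging is diagonal in the Fourier basis. The relabeling and the sorting of $2k$ positions are replaced by an induction in which no step involves more than $k+1$ positions.

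The ingredients have a history. The coset factorization in our induction is the one behind the fast Fourier transform of (Clausen, 1989). Versions of that transform for $\mathbb S_{n-k}$-invariant functions appear in (Maslen, 1998; Clausen & Hühne, 2017); they transform a whole function, at a cost that grows with $n$. The description of double cosets by partial bijections, and the use of double cosets to count Fourier coefficients, are also known; see (Neretin, 2025, Thm. 2.3 and Sec. 1.1). What we add is the induction of Lemma 3.

Section 2 rewrites (1) as an average over a double coset, Section 3 diagonalizes that average, and Section 4 gives the induction and the main result (Theorem 4). We assume only the textbook facts about Young's orthogonal representation stated in Section 3, and none of the results of Kondor and Barbosa.

## 2 Partial rankings and their patterns

A total ranking is a permutation $\sigma\in\mathbb S_n$ sending items to positions, with position $n$ the best. Products are composed from right to left. We regard $\mathbb S_m$ as the subgroup fixing every number above $m$, and take it to be trivial for $m\le1$. The kernel is **right-invariant**, meaning that $K(\sigma',\sigma)=\kappa(\sigma'\sigma^{-1})$ for some function $\kappa$.

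A **partial ranking** of order $q$ consists of distinct items $i_1,\dots,i_q$ and a condition on their positions $(\sigma(i_1),\dots,\sigma(i_q))$. We call the condition its **type**. This covers top-$q$ rankings, interleaving rankings and multirankings.

Choose a permutation $\pi$ with $\pi(i_a)=n-a+1$ for $a=1,\dots,q$. Let $\Pi$ contain one permutation $\alpha$ for each value of $(\alpha(n),\dots,\alpha(n-q+1))$ that the type allows. The permutations satisfying the partial ranking then form the set

$$R=\Pi\;\mathbb S_{n-q}\;\pi,$$

and each of them factors in this way uniquely. For top-$q$ rankings we can take $\Pi=\{e\}$, and for interleaving rankings the set of riffle shuffles.

Let $R'=\Pi'\,\mathbb S_{n-p}\,\pi'$ be a second partial ranking, of order $p$, on the items $i'_1,\dots,i'_p$. Define

$$\omega=\pi'\pi^{-1},\qquad \bar\kappa(\sigma)=\sum_{\alpha'\in\Pi'}\sum_{\alpha\in\Pi}\kappa(\alpha'\sigma\alpha^{-1}).$$

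The function $\bar\kappa$ depends on the two types but not on the items. It is the function written $\boldsymbol\Pi'^{\dagger}\boldsymbol\kappa\,\boldsymbol\Pi$ in the group algebra notation of Kondor and Barbosa.

For a function $f$ on $\mathbb S_n$, let $(E_{p,q}f)(\sigma)$ be the average of $f(\tau'\sigma\tau)$ over $\tau'\in\mathbb S_{n-p}$ and $\tau\in\mathbb S_{n-q}$. Substituting the two factorizations into (1) gives

$$K(R',R)=\frac{(E_{p,q}\bar\kappa)(\omega)}{|\Pi'|\,|\Pi|}. \tag{3}$$

The **pattern** of $\sigma$ is the list $\sigma(n-q+1),\dots,\sigma(n)$ with every entry that is at most $n-p$ replaced by a blank. The next two lemmas hold for all $p\ge0$ and $0\le q\le n$.

**Lemma 1** *For each $f$, the value $(E_{p,q}f)(\sigma)$ depends only on the pattern of $\sigma$. The number of patterns, and hence the rank of $E_{p,q}$, is at most*

$$N(p,q):=\sum_{\ell\ge0}\binom p\ell\binom q\ell\,\ell!\;\le\;(p+1)^q.$$

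**Proof.** If $\sigma_1$ and $\sigma_2$ have the same pattern, some $\tau'\in\mathbb S_{n-p}$ carries the blanked entries of the first list to the corresponding entries of the second. Then $\tau'\sigma_1$ and $\sigma_2$ agree above $n-q$, so $\sigma_2\in\tau'\sigma_1\mathbb S_{n-q}$ and the two averages coincide. A pattern is a word of length $q$ in $p$ letters and a blank, with no letter repeated, and $N(p,q)$ counts such words. ■

## 3 The kernel in Fourier space

A **standard tableau** of shape $\lambda\vdash n$ is a filling of the Young diagram of $\lambda$ with $1,\dots,n$ that increases along rows and down columns. **Young's orthogonal representation** $\rho_\lambda$ is an irreducible representation of $\mathbb S_n$ by real orthogonal matrices, whose rows and columns are indexed by the $d_\lambda$ standard tableaux of shape $\lambda$. It is trivial exactly when $\lambda$ has a single row. (For $n=0$ we count the empty tableau as a single row.)

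For $t$ and $u$ of the same shape $\lambda$, write $\rho_{t,u}(\sigma)$ for the $(t,u)$ entry of $\rho_\lambda(\sigma)$. We use three classical facts (James & Kerber, 1981; Diaconis, 1988).

- **Young's formula.** Let $s_i=(i,i+1)$, and let $s_it$ be $t$ with $i$ and $i+1$ exchanged. Put $h=c_t(i+1)-c_t(i)$, where $c_t(i)$ is the column number minus the row number of $i$ in $t$. Then
$$\rho_{t,u}(s_i\sigma)=h^{-1}\rho_{t,u}(\sigma)+\sqrt{1-h^{-2}}\;\rho_{s_it,u}(\sigma). \tag{4}$$
If $s_it$ is not standard, then $h=\pm1$ and the second term is absent.

- **Branching.** Let $\sigma\in\mathbb S_m$. Then $\rho_{t,u}(\sigma)=0$ unless each of $m+1,\dots,n$ occupies the same box in $t$ as in $u$. In that case $\rho_{t,u}(\sigma)=\rho_{t^-,u^-}(\sigma)$, where $t^-$ and $u^-$ are obtained by deleting those boxes.

- **Fourier inversion.** The $\rho_{t,u}$ form a basis of the functions on $\mathbb S_n$. The coefficient of $\rho_{t,u}$ in a function $f$ is $\frac{d_\lambda}{n!}\widehat f(\lambda)_{t,u}$, where $\widehat f(\lambda)=\sum_\sigma f(\sigma)\rho_\lambda(\sigma)$.

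The **depth** of a tableau with $n$ boxes is the least $p\ge0$ such that $1,\dots,n-p$ all lie in its first row. Let $C_{p,q}$ be the set of pairs $(t,u)$ of equal shape in which $t$ has depth at most $p$ and $u$ has depth at most $q$. The numbers $\rho_{t,u}(\sigma)$ with $(t,u)\in C_{p,q}$ form the **$(p,q)$-corner** of $\sigma$.

**Lemma 2** *The operator $E_{p,q}$ fixes $\rho_{t,u}$ if $(t,u)\in C_{p,q}$, and sends it to zero otherwise. In particular, $|C_{p,q}|\le N(p,q)$.*

**Proof.** The average of a representation over its group projects onto the invariant vectors, so it vanishes for a nontrivial irreducible representation. By branching, the average $P_p$ of $\rho_\lambda$ over $\mathbb S_{n-p}$ is therefore diagonal, with ones at the tableaux of depth at most $p$ and zeros elsewhere. The average of $\rho_\lambda(\tau'\sigma\tau)$ is $P_p\,\rho_\lambda(\sigma)P_q$, which proves the first claim. Since the $\rho_{t,u}$ form a basis, $|C_{p,q}|$ is the rank of $E_{p,q}$, and Lemma 1 applies. ■

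Expanding $\bar\kappa$ in this basis turns (3) into

$$K(R',R)=\sum_{(t,u)\in C_{p,q}}\frac{d_\lambda}{n!\,|\Pi'|\,|\Pi|}\;\widehat{\bar\kappa}(\lambda)_{t,u}\;\rho_{t,u}(\omega), \tag{5}$$

where $\lambda$ is the common shape of $t$ and $u$.

For $p=q=k$ this recovers equation (19) of (Kondor & Barbosa, 2010). The entries of $\widehat{\bar\kappa}$ in (5) are exactly the matrices $[\widehat{\bar\kappa}(\lambda)]_{\ge[\ldots]_{n-k}}$ that their theorem takes as given. The corner of $\omega$ consists of the matrices $[\widehat\Omega(\lambda)]_{\ge[\ldots]_{n-k}}$, which remain to be computed.

## 4 Complexity

We count as Kondor and Barbosa do. An **operation** is one scalar multiplication together with one addition, and copying is free. The constant weights in (5) are absorbed into the given matrices. The coefficients in (4) are known constants, but we charge for multiplying by them.[1]

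**Lemma 3** *Let $p\ge1$ and $0\le q\le n$. The $(p,q)$-corner of $\sigma\in\mathbb S_n$ can be computed from $\sigma(n-q+1),\dots,\sigma(n)$ in at most $3p(p+2)^q$ operations.*

**Proof.** We use induction on $q$, for all $n$ at once. If $q=0$, only the one-row shape occurs, and the corner is the single number $1$.

Let $q\ge1$ and $j=\sigma(n)$. Then

$$\sigma=s_js_{j+1}\cdots s_{n-1}\,\sigma^-,\qquad \sigma^-\in\mathbb S_{n-1},$$

where the product of transpositions is empty if $j=n$. The values of $\sigma^-$ are $\sigma(1),\dots,\sigma(n-1)$ with those above $j$ lowered by one, so we know the last $q-1$ of them. Proceed in three steps.

1. *Recurse.* Compute the $(p,q-1)$-corner of $\sigma^-$ in $\mathbb S_{n-1}$. Since $(n-1)-p=n-(p+1)$ and $(n-1)-(q-1)=n-q$, branching gives the $(p+1,q)$-corner of $\sigma^-$ in $\mathbb S_n$ by copying entries and filling in zeros.

2. *Apply the factors $s_i$ with $i\ge n-p$,* in decreasing order of $i$. There are at most $p$ of them. Each fixes $1,\dots,n-p-1$, so if $t$ has depth at most $p+1$, then so does $s_it$ whenever it is standard. Thus (4) updates the $(p+1,q)$-corner from its own entries, at two operations per entry.

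3. *Keep only the entries in which $t$ has depth at most $p$.* The remaining factors have $i<n-p$, so $i$ and $i+1$ are neighbors in the first row of such a $t$. Then $h=1$ in (4), and these factors change nothing. What we have kept is the $(p,q)$-corner of $\sigma$.

By Lemma 2, step 2 costs at most $2pN(p+1,q)\le2p(p+2)^q$ operations. The total is at most $3p(p+2)^{q-1}+2p(p+2)^q\le3p(p+2)^q$. ■

**Theorem 4** *Let $K$ be a right-invariant kernel on $\mathbb S_n$, and let $R'$ and $R$ be partial rankings of any types, of orders $p$ and $q$ with $1\le p,q\le k\le n$. Given the entries $\widehat{\bar\kappa}(\lambda)_{t,u}$ for $(t,u)\in C_{p,q}$, the kernel $K(R',R)$ can be computed in at most*

$$3k(k+2)^k+\sum_{\ell=0}^k\binom k\ell^2\ell!\;=\;O(k^{k+1}) \tag{6}$$

*operations, including the computation of the corner of $\omega$. The number of operations is also at most (2), for every $k$.*

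**Proof.** The two lists of items give the pattern of $\omega$: its entry at $n-a+1$ is $n-b+1$ if $i_a=i'_b$, and is blank if $i_a$ is not among the $i'_b$. By Lemmas 1 and 2 the corner depends only on the pattern, so we may fill the blanks with $1,2,\dots$ and apply Lemma 3. The sum (5) then takes at most $N(k,k)$ further operations. This proves (6), which is at most $4k(k+2)^k=O(k^{k+1})$.

The second terms of (2) and (6) agree, so it remains to compare the first terms. For $k\ge2$ the summand $\ell=k$ in (2) is already enough, since

$$\binom{2k}{k}^2k!=\binom{2k}{k}\prod_{a=1}^{k}(k+a)\;\ge\;6(k+1)(k+2)^{k-1}\;\ge\;3(k+2)^k.$$

For $k=1$, the pattern of $\omega$ is that of $e$ or of $s_{n-1}$. Its corner is then copied from the identity matrix or from the constants in (4), and only the two operations of (5) are needed, as (2) requires. ■

Adding up the costs of step 2 without rounding gives the sharper count $2k\sum_{q=1}^kN(k+1,q)+N(k,k)$, shown in Table 1.

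| $k$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| Bound (2) | 185 | 17,356 | $1.7\cdot10^6$ | $1.8\cdot10^8$ | $2.1\cdot10^{10}$ | $2.8\cdot10^{12}$ |
| This paper | 75 | 628 | 5,601 | 55,296 | $6.0\cdot10^5$ | $7.3\cdot10^6$ |

Table 1: Upper bounds on the number of operations for one kernel evaluation, starting from the same precomputed matrices.[2]

The saving is large enough that the budget $(2k)^{2k+3}$ for one evaluation now pays for all of them.

**Corollary 5** *For a fixed pair of types of orders at most $k$, all values of $K(R',R)$ can be tabulated from the same input in at most $(2k)^{2k+3}$ operations. Each later evaluation needs at most $k^2$ comparisons of items and one table lookup.*

**Proof.** By (3) and Lemma 1, the kernel depends only on the pattern of $\omega$, which is found by comparing the two lists. Apply Theorem 4 once to each pattern that occurs. The total is at most $(k+1)^k\cdot4k(k+2)^k$. This equals $24$ for $k=1$ and is at most $4k(2k)^{2k}$ for $k\ge2$. ■

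[1] Neither paper counts the handling of indices. No object of size $n$ is hidden there: we store at most $k$ values of any permutation, and each tableau that occurs is determined by the rows of its $k+1$ largest entries.

[2] The row $c_2$ in Table 1 of (Kondor & Barbosa, 2010) corresponds to a factor $2k(2k-1)$ in place of the $k(k-1)$ printed in their theorem. We have proved, and compare against, the smaller printed bound.

## 5 Conclusions

The theorem of Kondor and Barbosa follows from diagonalizing one averaging operator and running one induction. Two of their observations remain, each reproved in a few lines: the form of the projection $P_p$ (their Proposition 9), and the fact that $s_i$ leaves the smaller entries of a tableau in place (the idea behind their Proposition 12). The group algebra manipulations, the relabeling onto $2k$ positions and both enumerations of tableaux are no longer needed. Neither is the assumption $n\ge2k$ made in those enumerations.

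The better bound comes from the same simplification. Each round of the induction raises the permitted depth from $k$ to $k+1$ and lowers it again before the next round, so blocks of depth $2k$ never arise.

As in the original theorem, the Fourier coefficients of $\bar\kappa$ are taken as given. The cost of obtaining them for a particular kernel is a separate question.
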